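# A (3+ε)-Approximation for Revenue Maximization in Transportation Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Transportation Network Pricing, an operator sets a price for every trip and routes $k$ vehicles within a time horizon $T$ to maximize revenue. Trip lengths are symmetric positive integers, demands are directed, and vehicles may start and end anywhere. Bhawalkar, Kollias and Purohit gave a 12-approximation for this problem, and a 6-approximation for concave revenue functions. We improve these factors to $3+\varepsilon$ and $1/(1-e^{-1/2})+\varepsilon\approx 2.542+\varepsilon$. For one vehicle and arbitrary demand curves we obtain $2+\varepsilon$. The algorithms are deterministic. For fixed $\varepsilon>0$ they run in time polynomial in the input size, $k$ and $T$, as in the original model.

**Keywords and phrases** Pricing, vehicle routing, primal-dual method, approximation algorithms

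## 1 Introduction

The right fare for a trip depends on how many vehicles will make it, and the right routes depend on the fares. Bhawalkar, Kollias and Purohit [2] captured this dependence in the Transportation Network Pricing problem. Their main theorem is a 12-approximation, which is the product of three losses. Replacing revenue functions by their concave envelopes loses a factor 2. Converting trips into nodes of an orienteering instance loses another 2, and solving that instance for $k$ vehicles loses 3.

The first loss is particular to pricing. If a trip has a few customers who pay a lot and many who pay little, extra supply is worthless until there is enough of it to justify lowering the fare. Routing algorithms that collect fixed prizes do not see this effect. This raises the following question:

*Can we optimize prices and routes together without multiplying these losses?*

We show that we can. With one vehicle, arbitrary demand curves and directed trips together cost a factor $2+\varepsilon$. Passing to a fleet adds only $1$ to the ratio, up to an arbitrarily small error.

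### 1.1 Our Contributions

All results assume symmetric positive integer lengths and free start and end locations. Running times are polynomial in the input size, $k$ and $T$ for fixed $\varepsilon$.

In Section 3 we give a $(2+\varepsilon)$-approximation for one vehicle. In Section 4 we turn an $\alpha$-approximation for one vehicle into an $(\alpha+1+\varepsilon)$-approximation for $k$ vehicles, without assuming concavity. This yields our main result, Theorem 12.

| Revenue functions | Theorem 12 of [2] | Derived from [13] | This paper |
|---|---|---|---|
| arbitrary | 12 | 6.15 | $3+\varepsilon$ |
| concave | 6 | 3.08 | 2.55 |

In Section 5 we show that the ratio for any fleet approaches 2 when the horizon is long compared with every trip. In Section 6 we lower the factor for selfish drivers from 24 to $6+\varepsilon$. We do not know whether these ratios are best possible.

### 1.2 Related Work

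The closest work after [2] is that of Ye, Chen and Chen [13] on weighted Dial-a-Ride. They collect a $1-e^{-1/2}-\varepsilon$ fraction of the optimum for one vehicle and requests with fixed revenues. They allow a prescribed origin and lengths written in binary, which we do not. Their algorithm applies to concave revenue functions if marginal revenues are listed as parallel requests. Running it greedily for $k$ vehicles gives the factor 3.08 above, and the concave envelope of [2] then gives 6.15. These are the best bounds we can derive from earlier work.

For undirected orienteering, where fixed prizes sit on nodes, Chekuri, Korula and Pál [6] give a $(2+\varepsilon)$-approximation; see also Paul et al. [10]. Blum et al. [3] analyze greedy extensions to several paths. Zhao and Xiao [14] obtain a much larger constant factor for directed orienteering.

Our single-vehicle algorithm uses the growth procedure of Goemans and Williamson [8] in its unrooted form [9]. Chaudhuri, Godfrey, Rao and Talwar [5] observed that its trees can be compared with the best *path* without losing a factor 2. Combining two Lagrangian solutions goes back to Garg [7], and guessing a few landmarks to Arora and Karakostas [1]; related guesses appear in [4, 13]. Here the Lagrange multiplier also determines the fares, so the two solutions come from instances with different costs and prizes. We give an interpolation that handles this.

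The fleet algorithm uses online gradient descent [15]. Its analysis follows the pattern of price of anarchy proofs [12, 11], although our objective need not be submodular.

## 2 Model and Preliminaries

There is a set $V$ of $n$ locations and a set $E=V\times V$ of trips. Trip $e$ has a positive integer length $l_e$, with $l_{(u,v)}=l_{(v,u)}$. The triangle inequality is not required. A *route* is a sequence of trips of total length at most $T$, each starting where the previous one ends. A solution consists of $k$ routes and one price per trip. If trip $e$ has price $q$ and is traversed $j$ times in total, it earns $q\min\{j,d_e(q)\}$, where $d_e$ is its non-increasing demand curve.

Once the routes are known, each price can be optimized separately. Hence only the *revenue functions*
$$r_e(j)=\max_q\; q\min\{j,d_e(q)\}$$
matter.

▶ **Definition 1.** A function $r$ on the nonnegative integers is *admissible* if $r(0)=0$, $r$ is non-decreasing, and $r(j)/j$ is non-increasing for $j\ge1$.

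Non-decreasing concave functions that vanish at 0 are admissible. So are maxima and minima of admissible functions, and in particular all revenue functions. Our algorithms accept arbitrary admissible functions, given by their rational values on $\{0,\dots,kT\}$ and taken to be constant beyond $kT$. Throughout, *polynomial time* means polynomial in $n$, $k$, $T$ and the bit length of these values.

A *plan* is a vector $h\in\mathbb Z_{\ge0}^E$, viewed as a multiset of traversals. We write $l(h)=\sum_e l_eh_e$ and $r(h)=\sum_e r_e(h_e)$. We discard trips longer than $T$ and put $r_{\max}=\max_e r_e(1)$. The optimal revenue satisfies
$$r_{\max}\le \mathrm{OPT}\le kT\,r_{\max},$$
and we assume it is positive. Finally, $x^+=\max\{x,0\}$.

## 3 Price and Route Optimization for One Vehicle

In this section $k=1$. The algorithm has three stages.

**Guess a few trips and landmarks.** After this stage no remaining trip earns much, and every location is close to a landmark.

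**Compute a connected plan.** We charge $\lambda$ per unit of time and solve a prize-collecting problem. Interpolating between two values of $\lambda$ gives a connected plan of length at most about $T$ and revenue at least about $\mathrm{OPT}$.

**Cut a route out of the plan.** We add the reverse of every traversal and take about half of the resulting tour.

### 3.1 Guessing Trips and Landmarks

Fix an integer $m\ge14$. Let $P^*$ be an optimal route, traversing each trip $e$ exactly $s^*_e$ times. Among the numbers $2^ir_{\max}/m$ with $0\le i\le\lceil\log_2T\rceil$, guess $M$ such that
$$\mathrm{OPT}/m\le M\le 2\,\mathrm{OPT}/m .$$
Call $e$ *heavy* if $r_e(s_e^*)>M$. There are fewer than $m$ heavy trips. Put
$$B=T+\tfrac12-\sum_{e\text{ heavy}}l_es^*_e\ \ge\ \tfrac12,\qquad \Delta=\frac{B}{12m^2}.$$
Let $K$ consist of the heavy trips and the trips of $P^*$ that are longer than $\Delta$. Then $|K|\le m+12m^2$. Guess $B$, $K$ and the values $s_e^*$ for $e\in K$.

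Define residual lengths and revenues by
$$l'_e=0,\quad r'_e=0\quad(e\in K),\qquad\qquad l'_e=l_e,\quad r'_e=\min\{r_e,M\}\quad(e\notin K).$$
The functions $r'_e$ are admissible. For the analysis, put
$$A=r'(s^*)=\mathrm{OPT}-\sum_{e\in K}r_e(s^*_e)\le mM,\qquad L=l'(s^*)\le\min\{B,T\}.$$

Mark the start of $P^*$. Follow $P^*$, and mark the current location whenever the $l'$-length since the last mark exceeds $\Delta$. That length is then at most $2\Delta$. The set $\Lambda$ of *landmarks* consists of the marked locations and the endpoints of the trips in $K$. It has size $O(m^2)$, and we guess it too.

Measure distances by $l'$, ignoring directions. Delete every location at distance more than $\Delta$ from $\Lambda$, together with its trips. The route $P^*$ survives, and the remaining network has two properties.

- **(G1)** Every location is within distance $\Delta$ of a landmark.
- **(G2)** Any two landmarks are joined by a sequence of landmarks with consecutive distances at most $2\Delta$.

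The algorithm tries all $(2nT)^{O(m^2)}$ guesses and skips those violating (G2). We analyze the correct guess.

For a plan $h$, let $G(h)$ be the undirected graph whose edges are the trips with $h_e>0$, and whose vertices are their endpoints together with $\Lambda$. We call $h$ *connected* if $G(h)$ is connected.

### 3.2 Construction of the Prize-Collecting Instance

Fix $\lambda>0$ and define $\operatorname{val}_\lambda(h)=r'(h)-\lambda l'(h)$. For each trip $e$, let $j_e$ maximize $r'_e(j)-\lambda l'_ej$ over the integers $1\le j\le T/l_e$, and let $g_e$ be the maximum. Put
$$\pi_e=g_e^+,\qquad c_e=(-g_e)^+,\qquad \Pi=\sum_e\pi_e .$$
Then $c_e\le\lambda l'_e$, and
$$r'_e(j)-\lambda l'_ej\le \pi_e-jc_e\qquad(1\le j\le T/l_e).\tag{1}$$
This is immediate if $g_e\ge0$. If $g_e<0$, admissibility bounds the left side by $j(r'_e(1)-\lambda l'_e)\le jg_e$.

Build an undirected graph $H$ whose node set $N$ consists of the locations and one node $z_e$ per trip. For $e=(u,v)$, join $z_e$ to $u$ and to $v$ by two edges of cost $c_e/2$. The prize $\pi(\cdot)$ is $\pi_e$ at $z_e$, infinite at landmarks, and zero at other locations.

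We run the growth procedure of [8, 9] on $H$. It maintains a partition of $N$ into current *clusters*, initially singletons, and a variable $y_S$, initially zero, for every cluster $S$ ever formed. A cluster is *dead* if $2\sum_{S'\subseteq S}y_{S'}=\pi(S)$, and *active* otherwise. An edge *crosses* $S$ if it has exactly one end in $S$. It is *tight* if its cost equals the sum of $y_S$ over the clusters it crosses. Starting with $F_0=\emptyset$, repeat:

1. While a tight edge joins two current clusters, add it to $F_0$ and merge them.
2. If only one current cluster is active, stop. Otherwise raise $y_S$ at unit rate for all active current clusters, until one dies or an edge between current clusters becomes tight.

There are $O(|N|)$ events, and the clusters form a laminar family. Let $\tau$ be the stopping time and $U_0$ the last active cluster. A cluster containing a landmark never dies, so $\Lambda\subseteq U_0$. By construction:

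- **(D1)** The cost of an edge is at least the sum of $y_S$ over the clusters it crosses, with equality for edges of $F_0$.
- **(D2)** Every cluster satisfies $2\sum_{S'\subseteq S}y_{S'}\le\pi(S)$.
- **(D3)** Every node $v$ satisfies $\sum_{S\ni v}y_S\le\tau$, with equality for landmarks.

▶ **Lemma 2.** $\tau\le2\lambda\Delta$.

**Proof.** Suppose the variables are still growing at time $t>2\lambda\Delta$. By (D1), every node outside the current cluster of a landmark has distance at least $t$ from that landmark in $H$. Since $c_e\le\lambda l'_e$, property (G2) puts all landmarks in one cluster. A node $z_e$ with positive prize has $c_e=0$, so by (G1) it lies in that cluster too. All other current clusters have zero prize and are dead. The procedure would therefore have stopped. ◀

Fix a landmark $\rho$ and let $Y=2\sum_{S\not\ni\rho}y_S$. The next lemma adapts the comparison with paths from [5].

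▶ **Lemma 3.** $Y\le\Pi-(A-\lambda L)$.

**Proof.** The route $P^*$ gives a walk in $H$ of cost $\sum_es^*_ec_e$ that visits every landmark. If the walk meets a cluster containing $i\in\{0,1,2\}$ of its two ends, it crosses that cluster at least $2-i$ times. By (D1) and (D3),
$$\sum_es^*_ec_e\ \ge\ 2\sum_{S\text{ met}}y_S-2\tau .$$
Applying (D2) to the maximal clusters that the walk misses gives
$$\sum_{e:\,s^*_e=0}\pi_e\ \ge\ 2\sum_{S\text{ missed}}y_S .$$
The right sides add up to $Y$. By (1), the left sides add up to at most $\Pi-\operatorname{val}_\lambda(s^*)$. ◀

### 3.3 Interpolating Between Two Plans

Keep $\lambda$ fixed. Let $h^\circ$ be any connected plan with $h^\circ_e\le T/l_e$ for all $e$. Suppose its support is partitioned into connected sets of trips, called *pieces*. We will start from the output of the growth procedure and *pin* the pieces one at a time, deleting whatever becomes redundant.

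A *state* consists of a union $J$ of $p$ pinned pieces, a node set $U\subseteq U_0$, and a set $F\subseteq F_0$ of edges with both ends in $U$. Let $\tilde J$ contain fresh copies of the two edges at $z_e$ for every $e\in J$. Let $X$ consist of $\rho$ and the ends of these edges. The *plan of the state* is
$$h_e=\begin{cases}h^\circ_e& e\in J,\\ j_e& e\notin J\text{ and }z_e\in U,\\ 0&\text{otherwise.}\end{cases}$$

Call a cluster $S$ *open* if $S\cap U$ is nonempty and disjoint from $X$. For $e$ in the support of $h^\circ$, put $\kappa_e=\pi_e-r'_e(h^\circ_e)+\lambda l'_eh^\circ_e$. The *potential* of the state is
$$\Phi=\sum_{e\in J}\kappa_e+\pi\big(N\setminus(U\cup X)\big)+2\sum_{S\text{ open}}y_S .$$

A state is *clean* if it has the following four properties.

- **(I1)** $N\setminus U$ is a union of dead clusters. In particular, $\Lambda\subseteq U$.
- **(I2)** For every cluster $S$, any two nodes of $S\cap U$ are joined by a path using only $\tilde J$ and edges of $F$ added no later than the formation of $S$.
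- **(I3)** Every edge of $F$ is a bridge of $F\cup\tilde J$.
- **(I4)** Every open dead cluster is crossed by at least two edges of $F$.

To *clean* a state, perform two steps. First, scan $F$ in the order in which its edges were added, and delete an edge if its ends are already connected by $\tilde J$ and earlier retained edges. Second, while some open dead cluster $S$ is crossed by at most one edge of $F$, delete $S\cap U$ from $U$, along with all incident edges of $F$.

We need a restricted form of (D2). If (I1) holds, every cluster $S$ that meets $U$ satisfies
$$2\sum_{S'\subseteq S,\ S'\cap U\ne\emptyset}y_{S'}\le\pi(S\cap U),\quad\text{with equality if $S$ is dead.}\tag{2}$$
To see this, consider a maximal cluster disjoint from $U$. By (I1) and laminarity it is a disjoint union of dead clusters, so by (D2) it is dead. Such maximal clusters partition $S\setminus U$. Subtracting their equalities from (D2) for $S$ gives (2).

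▶ **Lemma 4.** *Cleaning a state that satisfies (I1) and (I2) produces a clean state and does not increase $\Phi$.*

**Proof.** The first step establishes (I3) and leaves $U$ and $\Phi$ unchanged. It preserves (I2), because the ends of a deleted edge remain connected by $\tilde J$ and earlier edges.

In the second step, a deleted set $S\cap U$ touches no edge of $\tilde J$ and is crossed by at most one edge of $F$. No simple path between two nodes outside it can enter it, so (I2) is preserved. Properties (I1) and (I3) are also preserved, and (I4) holds at termination.

Such a deletion increases the middle term of $\Phi$ by $\pi(S\cap U)$. All subclusters of $S$ that met $U$ were open and cease to be so. No cluster becomes open, since no node of $X$ is deleted from $U$. By (2), the last term of $\Phi$ falls by at least $\pi(S\cap U)$. ◀

▶ **Lemma 5.** *The plan $h$ of a clean state with $p$ pinned pieces satisfies*
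$$\operatorname{val}_\lambda(h)\ge\Pi-\Phi-2p\tau .$$
*Moreover, $G(h)$ has at most $p+1$ components, and one of them contains $\Lambda$.*

**Proof.** Consider a moment at which the variables are growing. Suppose that $a$ of the current clusters are open and active, and $b$ are open and dead. Openness refers to the given state.

Form a graph on $U\cup X$ from $\tilde J$ and the edges of $F$ added before this moment. The nodes of $X$ lie in at most $p+1$ components. By (I2), each open current cluster accounts for at most one more component, and all other nodes of $U$ are connected to $X$. So there are at most $a+b+p+1$ components.

By (I3), at most $a+b+p$ edges of $F$ are added later. Only these edges cross current clusters. By (I4), the open dead clusters take at least $2b$ of their ends, so the active clusters are crossed at most $2a+2p$ times in total. Integrating over time and using (D1),
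$$\operatorname{cost}(F)\le2\sum_{S\text{ open}}y_S+2p\tau .\tag{3}$$

By the definition of $h$,
$$\operatorname{val}_\lambda(h)=\Pi-\pi\big(N\setminus(U\cup X)\big)-\sum_{e\in J}\kappa_e-\sum_{e\notin J,\ z_e\in U}c_e .$$
If a term $c_e$ in the last sum is positive, then $\{z_e\}$ is an open dead cluster, so both of its edges lie in $F$ by (I4). The last sum is therefore at most $\operatorname{cost}(F)$, and (3) gives the first claim.

By (I2) for $U_0$, the set $U$ lies in one component of $F\cup\tilde J$. Every edge of $F\cup\tilde J$ comes from a trip in the support of $h$. Thus one component of $G(h)$ contains $\Lambda$ and all unpinned trips of $h$. Every other component contains a pinned piece. ◀

The *initial state* has $J=\emptyset$ and $U=U_0$, and $F$ consists of the edges of $F_0$ inside $U_0$. It satisfies (I1) and (I2). Its potential is $Y$, since all maximal clusters other than $U_0$ are dead. Let $h^\lambda$ be its plan after cleaning; this plan does not depend on $h^\circ$. By Lemmas 3–5, $h^\lambda$ is connected and
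$$\operatorname{val}_\lambda(h^\lambda)\ge A-\lambda L.\tag{4}$$

▶ **Lemma 6.** *In polynomial time we can order the pieces and compute plans $h^{(0)}=h^\lambda,h^{(1)},h^{(2)},\dots$, one further plan per piece, such that for every $p\ge1$:*

*(a) $h^{(p)}$ equals $h^\circ$ on the first $p$ pieces and is at most $h^{(p-1)}$ on all other trips;*

*(b) $\operatorname{val}_\lambda(h^{(p)})\ge\min\{A-\lambda L,\ \operatorname{val}_\lambda(h^\circ)\}-4p\lambda\Delta$;*

*(c) $G(h^{(p)})$ has at most $p+1$ components, one of which contains $\Lambda$.*

**Proof.** Start from the cleaned initial state. For each unpinned piece $Q$, let $\delta_Q$ be the change in $\Phi$ caused by pinning $Q$ while keeping $U$ and $F$. Pin a piece with the smallest $\delta_Q$, clean, and repeat. Pinning preserves (I1) and (I2), so every resulting state is clean. Part (a) holds because $U$ only shrinks, and part (c) follows from Lemma 5.

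For (b), by Lemmas 2, 3 and 5 it suffices to maintain
$$\Phi\le\max\{Y,\ \Pi-\operatorname{val}_\lambda(h^\circ)\}.\tag{5}$$
This holds initially, and cleaning preserves it. Consider a pinning step. Let $X^\circ\supseteq\Lambda$ be the value of $X$ once all pieces are pinned. Any node or cluster that would drop out of $\Phi$ if all remaining pieces were pinned at once also drops out when some single piece is pinned. Hence
$$\Phi+\sum_Q\delta_Q\le\sum_{e:\,h^\circ_e>0}\kappa_e+\pi\big(N\setminus(U\cup X^\circ)\big)+2\sum_{S:\ \emptyset\ne S\cap U\subseteq U\setminus X^\circ}y_S .$$
Applying (2) to the maximal clusters in the last sum bounds the last term by $\pi(U\setminus X^\circ)$. Therefore
$$\Phi+\sum_Q\delta_Q\le\sum_{e:\,h^\circ_e>0}\kappa_e+\pi(N\setminus X^\circ)=\Pi-\operatorname{val}_\lambda(h^\circ).$$
If the smallest $\delta_Q$ is at most zero, (5) is preserved. Otherwise all $\delta_Q$ are positive, so the smallest is at most their sum, and (5) is again preserved. ◀

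### 3.4 Choosing the Multiplier

▶ **Lemma 7.** *In polynomial time we can compute a list of connected plans, one of which satisfies $r'(h)\ge A-2M$ and $l'(h)\le L+6m\Delta$.*

**Proof.** Compute $h^\lambda$ for
$$\lambda=\frac MT\Big(1+\frac{i\Delta}{n^2T}\Big),\qquad i=0,1,2,\dots,$$
up to the first value exceeding $n^2M$. There are polynomially many values, since $\Delta\ge1/(24m^2)$. Each plan has $l'(h^\lambda)\le n^2T$ and $r'(h^\lambda)\le n^2M$.

For the first value, (4) gives $r'(h^\lambda)\ge A-M$. For the last, (4) gives $l'(h^\lambda)<L+1$, and hence $l'(h^\lambda)\le L$ by integrality. If the last plan has $r'(h^\lambda)\ge A-2M$, we are done. Otherwise there are consecutive values $\mu<\lambda$ with
$$r'(h^\mu)\ge A-2M>r'(h^\lambda).$$
Put $h^\circ=h^\mu$. By (4) for $\mu$,
$$\operatorname{val}_\lambda(h^\circ)\ge A-\mu L-(\lambda-\mu)n^2T\ge A-\lambda L-\lambda\Delta.\tag{6}$$

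Give each edge $e$ of $G(h^\circ)$ the weight $r'_e(h^\circ_e)\le M$. We partition the edges into connected pieces of weight less than $2M$, all but at most one of which have weight at least $M$. To do so, take a rooted spanning tree and attach each remaining edge as a pendant edge at one of its ends. While the tree has weight at least $M$, choose a lowest vertex whose subtree has weight at least $M$. Each branch below this vertex has weight less than $2M$. If some branch has weight at least $M$, remove it as a piece. Otherwise remove a minimal set of these branches with total weight at least $M$. Any edges left at the end form the last piece.

Apply Lemma 6, and let $p$ be the first index with $r'(h^{(p)})\ge A-2M$. It exists because the final plan dominates $h^\circ$, and $p\ge1$. By part (a), one step increases revenue by less than $2M$. Hence
$$(p-1)M\le r'(h^{(p)})<A\le mM,$$
so $p\le m$. By part (b) and (6),
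$$l'(h^{(p)})=\frac{r'(h^{(p)})-\operatorname{val}_\lambda(h^{(p)})}{\lambda}\le L+(4p+1)\Delta .$$
By part (c) and (G1), adding at most $p$ shortest paths of length at most $\Delta$ makes the plan connected. Its length is then at most $L+(5m+1)\Delta\le L+6m\Delta$.

The algorithm need not know $A$ or $L$. It lists every $h^\lambda$, together with the connected plans obtained from every consecutive pair and every $p$. ◀

### 3.5 From a Plan to a Route

▶ **Theorem 8.** *For every fixed $\varepsilon>0$, Transportation Network Pricing with one vehicle and admissible revenue functions has a deterministic polynomial-time $(2+\varepsilon)$-approximation.*

**Proof.** For every guess and every listed plan $h$, reset $h_e=s_e^*$ for $e\in K$. The plan remains connected, because the endpoints of these trips are landmarks. Add one reverse traversal for each traversal in $h$, and compute a directed Euler tour. Over all these tours, output the best cyclically contiguous sequence of trips of length at most $T$.

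Consider the correct guess and the plan promised by Lemma 7. Put $w=6m\Delta=B/(2m)$ and $\bar T=T+\frac12$. After the reset, $l(h)\le l(s^*)+w\le\bar T+w$.

Give each traversal of $e$ in $h$ the *value* $r_e(h_e)/h_e$ if $e\in K$, and $r'_e(h_e)/h_e$ otherwise. Added reverse traversals have value zero. The total value is at least $\mathrm{OPT}-2M$. By admissibility, any subset of the traversals earns at least its value.

Call a traversal *expensive* if its value exceeds $M$. Expensive traversals belong to heavy trips. Thus there are fewer than $m$ of them, and their total length is at most $\bar T-B$.

By symmetry of lengths, the tour has length $2l(h)$. Lay it on a circle of circumference $2(\bar T+w)$, with one idle stretch if needed, and view the traversals as open arcs. For $x\in[0,\bar T+w)$, remove the open arc $(x,x+w)$ and its antipodal copy. Two closed arcs of length $\bar T$ remain.

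Call $x$ *good* if the removed arcs meet no expensive traversal. A traversal of length $\ell$ meets a removed arc for a set of $x$ of measure at most $\ell+w$. The good values therefore have measure at least
$$\bar T-(\bar T-B)-mw=B/2 .$$
A given traversal lies inside a removed arc for a set of $x$ of measure at most $w$. For a uniformly random good $x$, this has probability at most $2w/B=1/m$. At most four other traversals meet the removed arcs, since each must contain an endpoint of one, and each has value at most $M$.

So for some good $x$, the traversals lying entirely within one of the two remaining arcs have value at least
$$\frac12\Big(\big(1-\tfrac1m\big)(\mathrm{OPT}-2M)-4M\Big)\ \ge\ \frac12\Big(1-\frac{13}m\Big)\mathrm{OPT}.$$
They are consecutive on the tour. Their total length is an integer at most $\bar T$, so they form a route. Taking $m$ large enough in terms of $\varepsilon$ completes the proof. ◀

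## 4 Price and Route Optimization for a Fleet

The usual greedy analysis fails for non-concave revenues, because a low fare may pay off only when many vehicles serve the trip. We instead proceed in two stages.

**Construct a list of routes.** We call the single-vehicle algorithm on discounted revenue functions, and adjust the discounts between calls.

**Assign routes and set prices.** Every vehicle draws a route from the list independently. We then choose the best prices for the resulting supply.

### 4.1 Discounted Revenue Functions

Suppose the revenue of a trip is shared in proportion to the number of traversals. The following lemma bounds the share of a vehicle that makes $a$ traversals while the others make $b$.

▶ **Lemma 9.** *For admissible $r$ and integers $a,j\ge1$ and $b\ge0$,*
$$\frac a{a+b}\,r(a+b)\ \ge\ \frac{\min\{a,j\}}j\,\big(r(j)-r(b)\big)^+ .$$

**Proof.** If $b\ge j$, the right side is zero. If $a+b\le j$, the left side is at least $a\,r(j)/j$. Otherwise $b<j<a+b$. With $a'=\min\{a,j\}$,
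$$\frac a{a+b}\ge\frac{a'}{a'+b}\ge\frac{a'}{j+b}\ge\frac{a'}j\Big(1-\frac bj\Big).$$
Multiply by $r(a+b)\ge r(j)$ and use $b\,r(j)/j\le r(b)$. ◀

For a discount $x\ge0$, define
$$u_e(a,x)=\max_{1\le j\le kT}\ \frac{\min\{a,j\}}j\,\big(r_e(j)-x\big)^+ .$$
This function is admissible in $a$. In $x$ it is convex and non-increasing, with slopes in $[-1,0]$. Let $a_e(P)$ be the number of traversals of $e$ by a route $P$. For $\theta\in\mathbb R_{\ge0}^E$, put
$$u(P,\theta)=\sum_eu_e(a_e(P),\theta_e).$$

Let $P_1^*,\dots,P^*_k$ be optimal routes, with total supply $s^*$. Choosing $j=s^*_e$ for each trip they use gives
$$\sum_{i=1}^ku(P^*_i,\theta)\ \ge\sum_{e:\,s_e^*>0}\big(r_e(s^*_e)-\theta_e\big)\ \ge\ \mathrm{OPT}-\sum_e\theta_e .\tag{7}$$

### 4.2 Construction of the Route List

Suppose we have a deterministic polynomial-time $\alpha$-approximation for one vehicle and admissible revenue functions, where $\alpha\ge1$ is a rational constant. Put $\beta=1/\alpha$ and $C=kTr_{\max}$. Every value $r_e(j)$ lies in $[0,C]$.

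▶ **Lemma 10.** *For every fixed $\delta>0$, we can compute in polynomial time routes $P_1,\dots,P_I$ such that every $\theta\in[0,C]^E$ satisfies*
$$\beta\sum_e\theta_e+\frac kI\sum_{t=1}^Iu(P_t,\theta)\ \ge\ (\beta-\delta)\,\mathrm{OPT}.$$

**Proof.** We use online gradient descent [15]. Let $I=\lceil k^2Tn^2/\delta\rceil^2$, $\eta=C/(k\sqrt I)$ and $\theta^1=0$. In round $t$, run the single-vehicle algorithm on the functions $u_e(\cdot,\theta^t_e)$ to obtain $P_t$. Define the convex function
$$f_t(\theta)=\beta\sum_e\theta_e+k\,u(P_t,\theta).$$
By (7), $f_t(\theta^t)\ge\beta\,\mathrm{OPT}$. Take a subgradient $\gamma^t\in[-k,k]^E$ of $f_t$ at $\theta^t$, and let $\theta^{t+1}$ be the projection of $\theta^t-\eta\gamma^t$ onto $[0,C]^E$.

For every $\theta$ in this box, convexity and the fact that projection does not increase distances give
$$f_t(\theta^t)-f_t(\theta)\le\frac{\|\theta^t-\theta\|^2-\|\theta^{t+1}-\theta\|^2}{2\eta}+\frac\eta2\|\gamma^t\|^2 .$$
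The average of the right side over $t$ is at most
$$\frac{C^2n^2}{2\eta I}+\frac{\eta k^2n^2}2=\frac{Ckn^2}{\sqrt I}\le\delta r_{\max}\le\delta\,\mathrm{OPT}.$$
This proves the inequality. The slopes of $u_e$ are fractions with denominators at most $kT$, so all numbers have polynomial bit length. ◀

▶ **Lemma 11.** *From this list we can select, deterministically and in polynomial time, $k$ routes (with repetition) that earn at least $\frac{\beta-\delta}{1+\beta}\,\mathrm{OPT}$.*

**Proof.** Let each vehicle draw a uniformly random member of the list, independently. Let $s_e$ be the total supply on $e$, and put $\theta_e=\mathbb E[r_e(s_e)]\in[0,C]$. The expected revenue is $\sum_e\theta_e$.

Fix a vehicle and a trip $e$. Let $a$ be that vehicle's number of traversals and let $b=s_e-a$. By Lemma 9, its proportional share of $r_e(s_e)$ is at least $u_e(a,r_e(b))$; both are zero if $a=0$. The variables $a$ and $b$ are independent, and $\mathbb E[r_e(b)]\le\theta_e$. Since $u_e$ is convex and non-increasing in the discount, Jensen's inequality shows that the expected share is at least $\mathbb E[u_e(a,\theta_e)]$.

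Summing over vehicles and trips, and applying Lemma 10,
$$\sum_e\theta_e\ \ge\ \frac kI\sum_tu(P_t,\theta)\ \ge\ (\beta-\delta)\,\mathrm{OPT}-\beta\sum_e\theta_e .$$
This is the claimed bound in expectation.

To derandomize, fix the vehicles' routes one at a time so as to maximize the conditional expected revenue. Each $s_e$ is a sum of independent variables and lies in $\{0,\dots,kT\}$, so its conditional distribution can be computed by convolution. ◀

▶ **Theorem 12.** *Consider Transportation Network Pricing with symmetric positive integer lengths and free start and end locations. For every fixed $\varepsilon>0$, there are deterministic algorithms, running in time polynomial in the input size, $k$ and $T$, with approximation ratios*

*(a) $3+\varepsilon$ for arbitrary demand curves;*

*(b) $1/(1-e^{-1/2})+\varepsilon$ for concave revenue functions.*

**Proof.** The ratio in Lemma 11 tends to $\alpha+1$ as $\delta\to0$. By Theorem 8 we may take $\alpha$ arbitrarily close to 2, which proves (a).

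For (b), we combine Theorem 8 with the standard greedy argument [3]. Given the supply $s$ of the routes chosen so far, choose the next route by applying Theorem 8 to the functions $a\mapsto r_e(s_e+a)-r_e(s_e)$. These are concave and admissible. By concavity, the individual gains of $P^*_1,\dots,P^*_k$ add up to at least $\mathrm{OPT}-r(s)$. Each new route therefore gains at least $(\beta/k)(\mathrm{OPT}-r(s))$. After $k$ steps the revenue is at least
$$\big(1-(1-\beta/k)^k\big)\mathrm{OPT}\ge(1-e^{-\beta})\,\mathrm{OPT},$$
with $\beta$ arbitrarily close to $1/2$. ◀

Part (a) also covers vehicles of a common integer capacity $c$, since $j\mapsto r_e(cj)$ is admissible.

## 5 Long Horizons

When all trips are short compared with the horizon, the fleet can be treated as one vehicle.

▶ **Corollary 13.** *Suppose every trip in $V\times V$ has length at most an integer $D<T$. For every fixed $\varepsilon>0$, there is a deterministic polynomial-time approximation with ratio $(2+\varepsilon)\frac{T+D}{T-D}$, for any $k$ and arbitrary demand curves.*

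**Proof.** Joining the optimal routes by $k-1$ extra trips gives one route of length at most $kT+(k-1)D$. Theorem 8, with this horizon, therefore finds a route earning at least $\mathrm{OPT}/(2+\varepsilon)$. Close it with at most one more trip and lay it on a circle of circumference $k(T+D)$, with an idle stretch if needed.

Place $k$ equally spaced arcs of length $T$ at a uniformly random integer offset. The traversals within each arc form a route. Each traversal lies within some arc with probability at least $(T-D)/(T+D)$. By admissibility, the $k$ routes retain at least this fraction of the revenue in expectation. We try all offsets and keep the best. ◀

## 6 Selfish Drivers

In the game studied in [2], prices are posted first. Drivers then choose routes, and the revenue of each trip is divided in proportion to their traversals. Observation 13 of [2], which rests on Vetta's theorem [12], states that every Nash equilibrium earns at least half of the best revenue available at the posted prices. Posting the prices from Theorem 12(a), with accuracy $\varepsilon/2$, gives the following improvement on the factor 24 of [2].

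▶ **Corollary 14.** *Under the assumptions of Theorem 12, we can compute in polynomial time prices at which every Nash equilibrium of the drivers earns at least $\mathrm{OPT}/(6+\varepsilon)$.*
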